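# Exact Reductions to Binary Pairwise Factor Graphs: Exponentially Many Additions or One Subtraction

Claude

*Autonomous unpublished manuscript*

**Eaton and Ghahramani showed that some models with zeros cannot be reduced to binary pairwise form if each marginal must be read off as the probability of one partial assignment. We ask how many such probabilities are needed if they may be added together, all queries being answered through a common decoding map. We exhibit models of size $n$ in which some single-variable marginal needs $2^{\Omega(n)}$ terms. The bound is unconditional and holds however large the binary pairwise model is. It follows from an extension of Shearer's entropy inequality to the solution sets of 2-SAT formulas. For models with $v$ variables, a fixed bound $q\ge4$ on domain size, and graphs from a minor-closed class, the worst-case number of terms is at most polynomial, $2^{\Theta(\sqrt v)}$, or $2^{\Theta(v)}$, according to the class. In contrast, every marginal of every model is, up to a common normalization, a difference of two probabilities in one positive binary pairwise model of polynomial size. The subtracted term can be made arbitrarily small.**

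## 1 Introduction

An inference algorithm written for a restricted class of models becomes a general algorithm once other models can be translated into that class. Eaton and Ghahramani (2013) studied such translations for binary pairwise factor graphs (BPFGs). In their *simple reductions*, the model is converted once, and each query is then answered by the probability of one partial assignment in the new model. They proved that every model with positive potentials has such a reduction, and that the uniform distribution on the solutions of a three-bit XOR has none.

This counterexample is fragile. Take two fair coins $y_1,y_2$ and read them as $x=(y_1,y_2,y_1\oplus y_2)$. Every marginal of $x$ is then a sum of at most two probabilities of partial assignments to $y$.

Eaton and Ghahramani exclude such sums from their definition, because intersecting $n$ two-term answers can produce $2^n$ terms. Their argument concerns one way of answering queries on many variables. It does not address single-variable marginals, which are the usual goal of inference. Nor does it exclude a better encoding that makes use of hard pairwise constraints and many auxiliary variables. Short sums might therefore be enough to make BPFGs universal.

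We show that they are not. For some models built from three-bit XOR factors, every such reduction needs exponentially many terms for a single-variable marginal. Among minor-closed graph classes, polynomially many terms suffice exactly when treewidth is bounded, in which case the junction tree algorithm already solves the inference problem. We then show that the obstruction disappears if one term may be subtracted. This lowers the number of models evaluated in Eaton and Ghahramani's *spectral reduction* from linear, or quadratic in the planar case, to one.

Section 2 reviews earlier work and fixes notation. Additive reductions are defined in section 3.1, and the entropy inequality is proved in section 3.2. Sections 3.3 and 3.4 give lower and upper bounds, section 3.5 treats subtraction, and section 3.6 summarizes. Section 4 gives examples on which the lower bound is attained exactly.

## 2 Fundamentals

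**2.1 Reductions to Pairwise Models.** Montúfar and Rauh (2017) bound the number of hidden variables needed to express higher-order interactions through pairwise ones. The universal spin models of De las Cuevas and Cubitt (2016), developed further by Reinhart, Engel, and De les Coves (2024), reproduce distributions to arbitrary accuracy. Our lower bounds concern a different requirement: impossible states must remain impossible.

Eaton and Ghahramani handle zeros exactly by polynomial interpolation, following Valiant (1979). For counting problems, Bannach, Demaine, Gomez, and Hecher (2025) have since shown that one subtraction can replace interpolation. They reduce #SAT in linear time to a difference of two #2-SAT counts, and they merge the two calls into one using Boolean postprocessing. Section 3.5 is a counterpart for inference, with a different construction. Its additional features are that the output model is strictly positive and that the subtracted mass is arbitrarily small, so the recovery is numerically stable. That a single subtraction can save an exponential factor was shown for arithmetic circuits by Valiant (1980).

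**2.2 Lower Bounds from Codes.** Error-correcting codes are a standard source of distributions that are hard to represent. Montúfar and Morton (2015) use them against mixtures of product distributions. Lovett and Viola (2012) and Beck, Impagliazzo, and Lovett (2012) show that small bounded-depth circuits with uniformly random inputs cannot sample good codes.

The closest result we know is proposition 4.1 of Filmus, Leigh, Riazanov, and Sokolov (2023). If a map from $\{0,1\}^N$ onto a code $C$ of relative distance $\delta$ has each output depending on at most $d$ inputs, then $2^d\ge |C|^\delta$. We obtain the same bound with two changes. The cube is replaced by an arbitrary 2-SAT solution set, and $2^d$ is replaced by the number of partial assignments needed to describe an output.

The earlier arguments do not cover this setting. A short list of partial assignments can involve any number of variables, and the weights of a BPFG can concentrate its mass on points of very high sensitivity. Our proof instead constructs an input distribution adapted to the decoding map. It then applies the chain rule, as in the proof by Llewellyn and Radhakrishnan (see Samotij, 2026) of Shearer's inequality (Chung, Graham, Frankl, & Shearer, 1986; Madiman & Tetali, 2010).

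**2.3 Definitions.** A *model* is a distribution on a finite product $\mathcal X=\prod_i\mathcal X_i$, given by nonnegative potentials:

$$P(x)=\frac1Z\prod_\alpha\psi_\alpha(x_\alpha),\qquad Z>0. \tag{2.1}$$

Its *size* is the total number of potential entries. It is *positive* if all entries are positive. Its *interaction graph* joins two variables when they share a factor. A BPFG has binary variables and factors on at most two variables. A *partial assignment* (PA), or *query*, $x_r$ gives values to a set $r$ of variables.

A set $M\subseteq\{0,1\}^N$ is a *median set* if it is nonempty and closed under the coordinatewise majority of three points. The support of a BPFG is a median set. Indeed, on any two coordinates the majority of three points agrees with one of the three, so it cannot meet a zero entry that they all avoid. This is the property behind Eaton and Ghahramani's counterexample. A *cell* of $M$ is a nonempty set consisting of all points of $M$ that extend some PA.

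We use the following published results.

- **Positive models** (Eaton & Ghahramani, 2013, theorems 15 and 20 and their constructions). For each positive model $R$, one can efficiently construct a positive BPFG $Q$ and a map $F$ from PAs to PAs with $R(x_r)=Q(F(x_r))$. One may require $Q$ to be planar. If $R$ has size $n$ and bounded domain and factor sizes, then $Q$ has size $O(n)$, or $O(n^2)$ if planar.
- **Codes** (Gallager, 1963). There is a $\delta_0>0$ such that, for every sufficiently large multiple $m$ of six, some binary code of length $m$ defined by $m/2$ parity checks of six bits each has minimum distance at least $\delta_0m$. It has at least $2^{m/2}$ words.
- **Separators.** In a minor-closed class other than the class of all graphs, every $v$-vertex graph has $O(\sqrt v)$ vertices whose removal leaves components of at most $2v/3$ vertices (Alon, Seymour, & Thomas, 1990). If the class omits a planar graph, it has bounded treewidth (Robertson & Seymour, 1986), and $O(1)$ vertices suffice.

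We write $H$ for entropy, $I$ for mutual information, and $D(\cdot\Vert\cdot)$ for Kullback-Leibler divergence.

## 3 Theory

**3.1 Definition of Reduction.** Suppose that each event $x_i=a$ is translated into a union of PAs in a BPFG $Q$. Suppose also that different values of one variable go to disjoint events, that intersections go to intersections, and that probabilities are preserved. Each state in the support of $Q$ then determines one value for every variable of $P$. We take this as the definition.

**Definition 1.** *An "additive reduction" of $P$ consists of a BPFG $Q$, with support $M$, and a decoder $\pi:M\to\mathcal X$ such that $\pi(y)$ has law $P$ when $y$ has law $Q$. The "cost" of a query $x_r$ is the least number of disjoint cells of $M$ whose union is*

$$\{y\in M:\pi(y)_r=x_r\}. \tag{3.1}$$

*We write $\tau(P)$ for the least $s$ such that some additive reduction of $P$ gives every single-variable query cost at most $s$.*

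A query of cost $s$ is answered by adding $s$ probabilities of PAs in $Q$. The simple reductions to BPFGs constructed by Eaton and Ghahramani have cost at most one. Definition 1 places no limit on the size of $Q$, the precision of its parameters, or the time spent finding it. Some consistency between queries, here supplied by the decoder, is essential. Without it, one could store each marginal as the bias of a separate coin.

**3.2 An Entropy Inequality for Median Sets.** We first recall a form of the gate property of median graphs (see Bandelt & Chepoi, 2008). Flipping one bit of a point may take it out of $M$, but there is a canonical substitute for the flip.

**Lemma 2.** *Let $M$ be a median set on which coordinate $j$ is not constant, and let $y\in M$. There is a point $y^{(j)}\in M$ with $y^{(j)}_j\ne y_j$ that lies in every cell that contains $y$ and on which coordinate $j$ is not constant.*

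**Proof.** Among the points of $M$ that differ from $y$ at $j$, let $y^{(j)}$ be one nearest to $y$ in Hamming distance. Suppose a cell $T$ contains $y$ and a point $z$ with $z_j\neq y_j$. Let $w\in M$ be the majority of $y$, $z$, and $y^{(j)}$.

Wherever $y$ and $z$ agree, $w$ agrees with them, so $w\in T$. Also $w_j\ne y_j$, and $w$ differs from $y$ only where $y^{(j)}$ does. Minimality gives $w=y^{(j)}$. ∎

Say that a family of cells *separates* two points if no member of the family contains both.

**Theorem 3.** *Let $M$ be a median set and $\pi$ any function on $M$. Let $\mathcal T_1,\dots,\mathcal T_m$ be families of cells, each covering $M$. Suppose that weights $\theta_i\ge0$ satisfy*

$$\sum_{i:\ \mathcal T_i\text{ separates }y,y'}\theta_i\ \ge\ 1\qquad\text{whenever }\pi(y)\ne\pi(y'). \tag{3.2}$$

*Then every random variable $X$ with values in $\pi(M)$ can be coupled with a random point $Y\in M$ so that $\pi(Y)=X$ and*

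$$H(X)\le\sum_i\theta_iH(T_i), \tag{3.3}$$

*where $T_i$ is the first member of $\mathcal T_i$, in any fixed order, that contains $Y$. In particular,*

$$|\pi(M)|\le\prod_i|\mathcal T_i|^{\theta_i}. \tag{3.4}$$

Shearer's inequality for binary variables is the case in which $M$ is the whole cube, $\pi$ is the identity, and each $\mathcal T_i$ partitions the cube by a fixed set of coordinates. In general, $X$ has many preimages, and the difficulty is to choose among them. We choose so that a bit of $Y$ is informative about $X$ only when $X$ forces that bit.

**Proof.** For a bit string $u$, let $M_u$ be the set of points of $M$ that begin with $u$. We generate $Y$ one bit at a time, maintaining $X\in\pi(M_u)$ for the prefix $u$ generated so far.

*Construction.* Condition on a prefix $Y_{<j}=u$ of positive probability. Call $X$ *forced to $b$* if it belongs to $\pi(M_{ub})$ but not to $\pi(M_{u\bar b})$, where $\bar b=1-b$. Call it *free* if it belongs to both. Let $a_b$ be the conditional probability that $X$ is forced to $b$, and put

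$$p_b=\frac{a_b}{a_0+a_1},$$

with $p_0=p_1=1/2$ if the denominator vanishes. If $X$ is forced to $b$, set $Y_j=b$. If $X$ is free, draw $Y_j$ from $p$ using fresh randomness.

This maintains the invariant, so at the end $Y\in M$ and $\pi(Y)=X$. The conditional law of $Y_j$ given the prefix is itself $p$, because

$$\Pr(Y_j=b\mid u)=a_b+(1-a_0-a_1)p_b=p_b. \tag{3.5}$$

*Information in one bit.* We claim that

$$I(X;Y_j\mid Y_{<j}=u)\le\sum_i\theta_i\,I(T_i;Y_j\mid Y_{<j}=u). \tag{3.6}$$

If $M_{u0}$ or $M_{u1}$ is empty, then $Y_j$ is determined and both sides vanish. Assume that neither is empty. All expectations below are conditional on $Y_{<j}=u$.

By equation 3.5, for any random variable $W$,

$$I(W;Y_j\mid Y_{<j}=u)=\mathbb E\,D\big(\operatorname{law}(Y_j\mid W,u)\,\Vert\,p\big).$$

Put $\Lambda=\log(1/p_{Y_j})$, which is nonnegative and almost surely finite. For $W=X$, the divergence is zero when $X$ is free and equals $\Lambda$ when $X$ is forced. Hence

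$$I(X;Y_j\mid Y_{<j}=u)=\mathbb E\big[\Lambda\,\mathbf 1\{X\text{ is forced}\}\big]. \tag{3.7}$$

For $W=T_i$, the divergence is always nonnegative, and it equals $\Lambda$ when coordinate $j$ is constant on $T_i$. Hence

$$I(T_i;Y_j\mid Y_{<j}=u)\ge\mathbb E\big[\Lambda\,\mathbf 1\{\text{coordinate }j\text{ is constant on }T_i\}\big]. \tag{3.8}$$

Now consider an outcome in which $X$ is forced to $b$. The cell $M_u$ contains $Y$, and coordinate $j$ is not constant on it. Lemma 2 therefore places $Y^{(j)}$ in $M_{u\bar b}$. Since $X\notin\pi(M_{u\bar b})$, we have $\pi(Y^{(j)})\ne\pi(Y)$.

By equation 3.2, families of total weight at least one separate $Y$ from $Y^{(j)}$. For each of these families, $Y^{(j)}\notin T_i$, so by lemma 2 coordinate $j$ is constant on $T_i$. Thus, in every outcome,

$$\mathbf 1\{X\text{ is forced}\}\le\sum_i\theta_i\,\mathbf 1\{\text{coordinate }j\text{ is constant on }T_i\}.$$

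Multiplying by $\Lambda$ and using equations 3.7 and 3.8 proves equation 3.6.

*Summation.* Average equation 3.6 over $u$ and sum over $j$. The chain rule gives

$$I(X;Y)\le\sum_i\theta_iI(T_i;Y).$$

Both $X$ and $T_i$ are functions of $Y$, so this is equation 3.3. Taking $X$ uniform on $\pi(M)$ gives equation 3.4. ∎

The dimension of the cube containing $M$ does not appear in the bound. This is why the lower bounds below hold for any number of auxiliary variables.

**3.3 Lower Bounds for Additive Reductions.** Condition 3.2 holds with small weights when distinct states of the input model differ in many variables.

**Theorem 4.** *Choose $m$ variables of a model $P$, each with at most $q$ values, and let $C$ be the support of their joint marginal. Suppose that distinct words of $C$ differ in at least $\delta m$ positions, where $0<\delta\le1$. Then*

$$\tau(P)\ge\frac{|C|^\delta}{q}. \tag{3.9}$$

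*More generally, for each $k\ge1$, every additive reduction of $P$ has a query on at most $k$ of these variables whose cost is at least*

$$q^{-k}\,|C|^{\,1-(1-\delta)^k}. \tag{3.10}$$

**Proof.** Let $\pi$ be the decoder followed by projection onto the chosen variables, so that $\pi(M)=C$. Suppose all queries on at most $k$ of these variables have cost at most $s$.

For each tuple $t\in\{1,\dots,m\}^k$, collect the cells used to answer the queries on the variables appearing in $t$. They form a cover $\mathcal T_t$ of $M$ with at most $q^ks$ members. This cover separates any two points whose decoded words differ at a position in $t$.

Two distinct words differ on at least a fraction $\delta_k=1-(1-\delta)^k$ of the tuples. Theorem 3 therefore applies with $\theta_t=1/(\delta_km^k)$ and gives $|C|\le(q^ks)^{1/\delta_k}$. This proves equation 3.10, and $k=1$ gives equation 3.9. ∎

**Corollary 5.** *There are binary models of arbitrarily large size $n$, containing only three-variable XOR factors, for which $\tau(P)\ge2^{\Omega(n)}$.*

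**Proof.** Take the code $C$ of length $m$ from section 2.3. Replace each check $x_1\oplus\dots\oplus x_6=0$ by

$$x_1\oplus x_2=z_1,\qquad z_1\oplus x_3=z_2,\qquad z_2\oplus x_4=z_3,\qquad z_3\oplus x_5=x_6,$$

using three new variables. The resulting model has $2m$ factors and size $n=16m$. Its marginal on the original variables is uniform on $C$. Theorem 4 gives $\tau(P)\ge2^{\delta_0m/2-1}$. ∎

These models have exactly $|C|$ possible states. Assigning one cell to each state, by a decision tree of independent biased coins, answers every query with at most $|C|$ terms. Equation 3.10 shows that this enumeration is nearly optimal. For every $\gamma>0$ there is a constant $k$ such that, for large $m$, some query on at most $k$ variables needs $|C|^{1-\gamma}$ terms.

The exponential bound survives three relaxations of definition 1.

**Corollary 6.** *In the setting of theorem 4, suppose that each single-variable query uses at most $s$ cells.*

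1. *If $P$ is a mixture of the decoded laws of finitely many BPFGs, each with its own decoder, and cells are counted over all of them, then $s\ge|C|^\delta/q$.*
2. *If the decoder is defined only on a set $A\subseteq M$ and has law $P$ under $Q(\cdot\mid A)$, then $s\ge|C|^{\delta/2}/q$.*
3. *If the decoded law is arbitrary, but its marginal on the chosen variables is supported within $C$, then that marginal has at most $(qs)^{1/\delta}$ possible values.*

**Proof.** For part 1, let component $\ell$ produce the words $C_\ell\subseteq C$, and let $s_{\ell i}$ be the number of its cells used for all values of variable $i$. Theorem 3 and the inequality of arithmetic and geometric means give $\frac1m\sum_i s_{\ell i}\ge|C_\ell|^\delta$. The sets $C_\ell$ cover $C$, and $\delta\le1$, so

$$qs\ \ge\ \frac1m\sum_{i,\ell}s_{\ell i}\ \ge\ \sum_\ell|C_\ell|^\delta\ \ge\ |C|^\delta .$$

For part 2, the queries on any one chosen variable partition $A$ into at most $qs$ cells. Conditioning $Q$ on one of these cells gives a BPFG in which each single-variable query still costs at most $s$. Part 1 then gives $qs^2\ge|C|^\delta/q$.

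Part 3 is equation 3.9 applied to the decoded law. ∎

For the models of corollary 5, part 3 rules out approximation with one-sided error. If a reduction uses $2^{o(n)}$ terms per single-variable query and never produces an impossible state, then its decoded law has total variation distance $1-2^{-\Omega(n)}$ from $P$.

**3.4 Restricted Graph Structure.** We next ask which input graphs allow short sums. An *elimination forest* is a rooted forest on the variables in which every edge of the interaction graph joins a vertex to one of its ancestors. Its *height* is the largest number of vertices on a path from a root to a leaf. Ordinary ancestral sampling gives the following upper bound.

**Proposition 7.** *If $P$ has $v$ variables with at most $q$ values each, and an elimination forest of height $h$, then $\tau(P)\le q^{h-1}$. The BPFG can be taken to consist of at most $vq^h$ independent bits.*

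**Proof.** Let $A(i)$ be the set of proper ancestors of $i$. A factor that meets the subtree rooted at $i$ lies within that subtree together with $A(i)$. Given $x_{A(i)}$, the subtree is therefore independent of all other variables. Ordering ancestors before descendants, we obtain $P(x)=\prod_iP(x_i\mid x_{A(i)})$ on the support of $P$.

For each $i$ and each assignment $a$ to $A(i)$ of positive probability, list the values $c_1,\dots,c_t$ that $x_i$ can take given $a$. Introduce $t-1$ independent coins. They select $c_l$ if coin $l$ is the first head, and $c_t$ if there is no head. Choose their biases so that the selection has law $P(\cdot\mid a)$. The decoder works down from the roots, consulting at each vertex the coins for the ancestor values already selected. Its output has law $P$.

Prescribing the values of $i$ and all its ancestors amounts to one PA to the coins. The event $x_i=c$ is a disjoint union of at most $q^{h-1}$ such cells. ∎

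**Theorem 8.** *Fix $q\ge4$ and a minor-closed graph class $\mathcal G$. Let $\tau_{\mathcal G}(v)$ be the maximum of $\tau(P)$ over models with at most $v$ variables, at most $q$ values per variable, and interaction graph in $\mathcal G$.*

1. *If $\mathcal G$ omits some planar graph, then $\tau_{\mathcal G}(v)\le v^{O(1)}$.*
2. *If $\mathcal G$ contains all planar graphs but not all graphs, then $\tau_{\mathcal G}(v)=2^{\Theta(\sqrt v)}$.*
3. *If $\mathcal G$ contains all graphs, then $\tau_{\mathcal G}(v)=2^{\Theta(v)}$.*

**Proof.** For the upper bounds, arrange a separator as a path and attach below it the forests built recursively for the remaining components. The separator bounds of section 2.3 give height $O(\log v)$ in case 1 and $O(\sqrt v)$ in case 2. Height $v$ is always possible. Now apply proposition 7.

The lower bound in case 3 follows from the models of corollary 5, which have $5m/2$ variables.

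For case 2, take the same code $C$. Pad its parity-check matrix with zero rows to obtain an $m\times m$ matrix $B$ whose first row is zero. At position $(a,j)$ of an $m\times m$ grid, place a four-valued variable $(x_{aj},z_{aj})\in\{0,1\}^2$. Impose

$$x_{aj}=x_{a-1,j},\qquad z_{aj}=z_{a,j-1}\oplus B_{aj}x_{aj}$$

on vertical and horizontal edges, respectively. Add the unary constraints $z_{a1}=B_{a1}x_{a1}$ and $z_{am}=0$.

Each column carries one bit, and each row verifies one parity check. The first row therefore ranges over the words $((c_1,0),\dots,(c_m,0))$ with $c\in C$. Theorem 4 gives $\tau\ge2^{\delta_0m/2}/4$ for this planar model on $m^2$ variables. In both cases, choose the largest admissible $m$ for the given $v$. ∎

In cases 2 and 3, independent coins are thus optimal in the worst case, up to a constant factor in the exponent.

**3.5 Reductions with One Subtraction.** The usual way to remove zeros is to soften each factor separately. The resulting error at a state depends on which constraints it violates, and this is why the spectral reduction must recover a whole polynomial. We instead arrange for the error to be the same at every state.

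Scale each potential so that its largest entry is one. Number the factors $1,\dots,L$, and write $w(x)=\prod_t\psi_t(x_{\alpha_t})$ and $Z=\sum_xw(x)$.

**Lemma 9.** *For every model of size $n$ and every $K>0$, there is a positive model $R$ of size at most $4n+4$, on $x$, a bit $\sigma$, and $L$ further bits, whose marginal satisfies*

$$R(\sigma,x)\ \propto\ 1+\sigma K\,w(x). \tag{3.11}$$

*For fixed $K$, its potentials depend continuously on those of the input.*

**Proof.** We compute the product $w(x)$ by unbiased random rounding, widening the range at each step so that no rounding is deterministic. Put $\eta=1/(2KL)$ and $b_0=1$. For $1\le t\le L$, let $b_t$ be a binary variable whose two values are labeled $-t\eta$ and $1+t\eta$. Since $0\le\psi_t\le1$,

$$\mu_t:=\psi_t(x_{\alpha_t})\,b_{t-1}\in[-(t-1)\eta,\ 1+(t-1)\eta].$$

Introduce a factor on $(x_{\alpha_t},b_{t-1},b_t)$ equal to the conditional probability table

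$$\Pr(b_t=1+t\eta)=\frac{\mu_t+t\eta}{1+2t\eta},\qquad \Pr(b_t=-t\eta)=\frac{1+t\eta-\mu_t}{1+2t\eta}. \tag{3.12}$$

Both entries are positive, they sum to one, and they give $b_t$ conditional mean $\mu_t$. For fixed $x$, these factors define a Markov chain, and induction gives $\mathbb E[b_L\mid x]=w(x)$.

Finally, attach the factor $1+\sigma Kb_L$, with $\sigma\in\{0,1\}$. Its entries are at least $1-KL\eta=1/2$. Summing over $b_1,\dots,b_L$ gives equation 3.11. Each original table has been replaced by one at most four times as large, and the last factor has four entries. Continuity is clear from equation 3.12. ∎

**Theorem 10.** *For every model $P$ and every $\varepsilon_0>0$, there are a positive BPFG $Q$ of polynomial size and an efficiently computable map $F$ from PAs on $(\sigma,x)$ to PAs of $Q$ such that $\varepsilon:=Q(F(\sigma=0))\le\varepsilon_0$ and, for every query,*

$$P(x_r)=\frac{Q(F(\sigma=1,x_r))-Q(F(\sigma=0,x_r))}{1-2\varepsilon}=\frac{Q(F(x_r))-2\varepsilon\,U(x_r)}{1-2\varepsilon}. \tag{3.13}$$

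*Here $U$ is uniform on $\mathcal X$. The model $Q$ may be taken planar. For inputs of size $n$ with bounded domain and factor sizes, $Q$ has size $O(n)$, or $O(n^2)$ if planar. The size bounds do not depend on $\varepsilon_0$.*

**Proof.** Let $\zeta$ be the product of the smallest positive entries of the scaled potentials. Some state has positive weight, so $Z\ge\zeta$. Apply lemma 9 with $K=|\mathcal X|/(\varepsilon_0\zeta)$. Then

$$\varepsilon=R(\sigma=0)=\frac{|\mathcal X|}{2|\mathcal X|+KZ}$$

is less than $1/2$ and at most $\varepsilon_0$. Equation 3.11 gives

$$R(\sigma=0,x)=\varepsilon U(x),\qquad R(\sigma=1,x)=\varepsilon U(x)+(1-2\varepsilon)P(x).$$

Since $R$ is positive, the result quoted in section 2.3 supplies $Q$ and $F$. Summing over the extensions of $x_r$ proves equation 3.13. ∎

The recovery is stable. Suppose that $\varepsilon\le1/8$, and that $Q(F(x_r))$ and $\varepsilon$ are estimated with errors $e$ and $e'$, each of magnitude at most $\gamma\le1/8$. The last expression in equation 3.13 then has error

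$$\frac{|e+2e'(P(x_r)-U(x_r))|}{1-2\varepsilon-2e'}\le6\gamma,$$

whatever the size of the model. This does not make inference in $Q$ easy. The parameter $K$ can be exponentially large, and the couplings are then strong.

**3.6 Summary.** The table gives the worst-case number of terms for a single-variable marginal, for minor-closed classes of input graphs with $v$ variables and a fixed domain bound $q\ge4$. The last column also uses one normalizer, shared by all queries.

| Input graphs | Addition only | With subtraction |
|---|---|---|
| Bounded treewidth | at most $v^{O(1)}$ | at most 2 |
| A proper class containing all planar graphs | $2^{\Theta(\sqrt v)}$ | at most 2 |
| All graphs | $2^{\Theta(v)}$ | at most 2 |

By part 2 of corollary 6, allowing additive reductions to renormalize leaves the middle column unchanged.

## 4 Examples

For the three-bit XOR, we have $|C|=4$, $\delta=2/3$, and $q=2$. Equation 3.9 gives $\tau\ge2^{1/3}>1$, which recovers Eaton and Ghahramani's obstruction. The two-coin construction of section 1 then shows that $\tau=2$.

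Over larger domains, equation 3.9 can hold with equality, so neither its exponent nor its constant can be increased in general.

**Proposition 11.** *Let $q=8^\ell$, and let $P$ be uniform on the triples of $3\ell$-bit strings with $x_1\oplus x_2\oplus x_3=0$, regarded as three $q$-valued variables. Then $\tau(P)=q^{1/3}$.*

**Proof.** There are $q^2$ triples, and any two differ in at least two positions. Equation 3.9 gives $\tau(P)\ge q^{4/3}/q$.

For the upper bound, divide each string into three blocks of $\ell$ bits. In block $t$, generate the two variables other than $x_t$ from fair coins, and let $x_t$ be their XOR. A query on $x_t$ fixes its coins in the other two blocks. In block $t$, it is a union of $2^\ell$ assignments. Its cost is therefore at most $2^\ell=q^{1/3}$. ∎

The same distribution can be read as $3\ell$ independent three-bit XORs. Proposition 11 then says that every additive reduction has a query on $3\ell$ bits that costs at least $2^\ell$. The exponential growth under intersection that led Eaton and Ghahramani to exclude sums is therefore unavoidable for this model, whatever encoding is chosen.

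## 5 Conclusion

Allowing a marginal to be a sum of polynomially many probabilities does not make binary pairwise factor graphs universal, even with unlimited auxiliary variables and only single-variable queries. An entropy inequality for median sets gives exponential lower bounds, which ancestral sampling matches up to a constant in the exponent. One arbitrarily small negative term removes the obstruction and gives an exact reduction to a single positive model.

We have not determined the precise growth of $\tau$ for models of bounded treewidth. It would also be interesting to know whether an inequality like theorem 3 holds for other families of supports, such as the solution sets of Horn formulas, where lemma 2 is no longer available.
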